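\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\opU}{\mathsf{U}}
\newcommand{\opL}{\mathsf{L}}
\newcommand{\opP}{\mathsf{P}}
\newcommand{\opB}{\mathsf{B}}
\newcommand{\opR}{\mathsf{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\def\QED{\hfill\mbox{\rule[0pt]{1ex}{1ex}}}

\begin{document}

\title{Burst, Drip, Burst: Optimal Incentive Timing on Social Networks beyond the Mean Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study when a seller should discount a product that spreads through a social network. Dayama, Karnik and Narahari showed in a mean-field model that the best schedule is {\em on--off--on}: one window at launch and one before the deadline. We analyze the stochastic process itself on a fixed graph. The seller uses one open-loop control for the whole population, and her competitor, if any, has equally strong word of mouth. If the discount is strong relative to the maximum degree and pays for itself at the deadline, then on every network and for every horizon the optimal control is a burst, a low-intensity {\em drip}, and a second burst. Hence either on--off--on is optimal or no on/off schedule is. Both cases occur on networks with identical degree statistics. On large random regular networks of degree at least three, with positive external influence, on--off--on is exactly optimal for discounts of any strength. On networks of polynomial growth, with a long horizon $T$ and very weak external influence, a limit of $m$ windows multiplies the seller's loss by the order of the $m$-fold iterated logarithm of $T$. For a monopolist in the large-population limit of the random regular networks, we also find the joint structure of discounts and referral rewards, outside an explicit band of cost ratios.
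\end{abstract}

\section{Introduction}
A seller who relies on word of mouth has to decide when to pay for sales. A discount given early creates a customer who has time to persuade others. A discount given late is less likely to go to someone whom friends would have persuaded anyway.

Dayama, Karnik and Narahari \cite{DKN} gave a simple resolution of this trade-off: run each incentive program once at the start of the campaign and once at the end. They prove this, for regular networks, using mean-field equations. These equations treat an agent's contacts as if they were redrawn at every interaction. On a fixed network of bounded degree they are not the large-population limit, because customers cluster and spend much of their influence on one another \cite{MM}.

This leaves open the question that the model was built to answer. What does the optimal campaign look like on the network itself, and can the seller infer its form from degree statistics? We show that for strong discounts there is one form common to all networks. It contains a phase that the mean-field model misses, and degree statistics do not tell the seller whether she needs that phase.

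\subsection{Related Work}
Hartline, Mirrokni and Sundararajan \cite{HMS} introduced {\em influence-and-exploit} strategies. The model of \cite{DKN} turns the order of the two steps into an optimal control problem. Its on--off--on rule is a relative of the classical rise and fall of the optimal price in a well-mixed market \cite{RL,Kalish}, recently extended to bounded prices in \cite{BRS}. Kandhway and Kuri \cite{KK} study degree-based mean-field campaigns. Eshghi et al.\ \cite{Eshghi} bound the number of advertising waves for linear opinion dynamics. Ajorlou, Jadbabaie and Kakhbod \cite{AJK} obtain infinitely many free offers over an infinite horizon, in a model where buyers with low valuations block the flow of information.

The closest work on the exact process is that of Fibich and Golan \cite{FG25}. They combine the master equations \cite{FG21} with the maximum principle and obtain $2^N-1$ coupled boundary-value problems for $N$ agents, with a concave response to spending. They reduce and study these on complete networks and on the line, and leave the structure of optimal promotions on general networks open. We also start from the master equations, but use the pay-per-sale costs of \cite{DKN}. We know of no earlier theorem on the switching structure of the optimal control for the exact process on arbitrary graphs.

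That staggered seeding avoids paying for agents who would be reached anyway is the idea behind sequential seeding \cite{Jank}. Spreading times under external seeding on grids are bounded in \cite{BGDS}. Among our tools, the set-valued dual process goes back to Harris \cite{Harris}, the exact adoption equations on trees are known \cite{KN,MM}, and differentiating a switching function through commutators is standard \cite{SL}.

\subsection{Our Contributions}
We use the agent-level model of \cite{DKN} in continuous time, starting from an empty market. Controls are open-loop and common to all agents. In the first three results the seller uses direct incentives only, and the competitor is absent or has the same social influence rate as the seller.
\begin{enumerate}
\item {\em All networks.} Suppose the incentive pays for itself at the deadline and its strength exceeds an explicit threshold. The threshold depends on the maximum degree, but not on the population size or the horizon. Then every optimal control is at full intensity on an initial and a final interval, and bounded away from full intensity in between. So if on--off--on is not optimal, no number of windows is (Proposition~\ref{prop:all}).
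\item {\em Random regular networks.} For degree $d\ge3$ and positive external influence, on--off--on is exactly optimal on large random $d$-regular networks, whatever the other parameters (Proposition~\ref{prop:tree}). The corresponding statement for long cycles is false.
\item {\em Spatial networks.} Under polynomial growth, a long horizon $T$ and very weak external influence, we determine the best loss achievable with $m$ windows, up to constants independent of $m$. To come within a constant factor of the optimal loss takes $\log^*T-O(1)$ windows (Proposition~\ref{prop:lattice}).
\item {\em Both programs.} For a monopolist in the limit of random $d$-regular networks, with $d\ge 3$ and positive external influence, both programs are on--off--on and their windows are nested, provided their cost ratio is outside $(1-2/d,1)$ (Proposition~\ref{prop:mix}).
\end{enumerate}
The first two results rest on a second-order identity for the switching function that holds on every graph (Lemma~\ref{lem:identity}).

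\section{Problem Formulation}
\label{sec:model}
The network is a simple undirected graph on $N$ agents. Agent $l$ has degree $d_l$, with $1\le d_l\le K$. Put $b_{kl}=\beta/d_l$ if $k$ and $l$ are adjacent, and $b_{kl}=0$ otherwise. Let $S_t$ be the set of potential buyers at time $t$; initially it contains everyone. Purchases are final. A potential buyer $l$ can buy in three ways.
\begin{enumerate}
\item She buys from the seller on her own at rate $\alpha+\epsilon v(t)$.
\item She buys from the competitor on her own at rate $\delta$.
\item For each neighbor $k$ who owns either product, she buys that product at rate $b_{kl}$.
\end{enumerate}
Here $\alpha,\delta\ge0$ and $\beta,\epsilon>0$. The price is $1$. While the incentive program is on ($v=1$), each purchase of the first kind costs the seller $c'>0$. We write
\[
a_0=\alpha+\delta,\qquad a(t)=a_0+\epsilon v(t),\qquad \lambda=a_0+\beta,\qquad \kappa=c'(\alpha+\epsilon)/\epsilon .
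\]
Thus $\kappa\ge c'$ is the pay-out per additional direct sale.

A {\em control} is a measurable map $v:[0,T]\to[0,1]$, up to equality almost everywhere. A fractional value means that the offer goes to a constantly redrawn random fraction of the agents. A {\em schedule} is a control with values in $\{0,1\}$. It has at most $m$ {\em windows} if it is the indicator of a union of at most $m$ intervals. It is {\em on--off--on} if it is the indicator of $[0,\tau_1)\cup(\tau_2,T]$ for some $0\le\tau_1\le\tau_2\le T$.

Let $I(t)=\Ex|S_t|/N$, and let $X(t)$ be the competitor's expected sales rate per agent. The seller's expected profit per agent is $1-L(v)$, where the {\em loss} is
\begin{equation}
\label{eq:loss}
L(v)=I(T)+\int_0^T\big(X+\kappa\epsilon vI\big)\,dt .
\end{equation}

We now describe the dynamics exactly. For a nonempty set $C$ of agents and $k\notin C$, write $C+k$ for $C\cup\{k\}$ and define
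\begin{gather*}
n(C)=|C|,\qquad b(k,C)=\sum_{l\in C}b_{kl},\qquad w(C)=\sum_{k\notin C}b(k,C),\\
e(C)=\sum_{k,l\in C}b_{kl}=\beta n(C)-w(C).
\end{gather*}
The functions $n,w,e$ act on set functions $f$ by multiplication. Let $\av{f}=\frac1N\sum_lf(\{l\})$ and
\[
(\opU f)(C)=\sum_{k\notin C}b(k,C)f(C+k),\qquad
\opL_t=\opU-w-an=\opU+e-(a+\beta)n .
\]
Let $p_t(C)=\Prob(C\subseteq S_t)$. Let $\chi_t(C,k)$ be the probability that $C\subseteq S_t$ and $k$ owns the competitor's product, and put
\[
q_t(C)=\delta n(C)p_t(C)+\sum_{k\notin C}b(k,C)\chi_t(C,k).
\]
Then $I=\av{p_t}$ and $X=\av{q_t}$.

\begin{lemma}
\label{lem:master}
Both $p$ and $q$ solve $\dot f=\opL_tf$, with $p_0=1$ and $q_0=\delta n$.
\end{lemma}
\begin{proof}
While $C\subseteq S_t$, purchases in $C$ occur at total rate $an(C)+\sum_{k\notin S_t}b(k,C)$. This gives the equation for $p$. In the same way,
\begin{align*}
\dot\chi(C,k)={}&-(an+w)(C)\,\chi(C,k)+\delta p(C+k)\\
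&+\sum_{j\notin C+k}\big[b(j,C)\chi(C+j,k)+b_{jk}\chi(C+k,j)\big].
\end{align*}
Multiply by $b(k,C)$, sum over $k$, and exchange $j$ and $k$ in the first term of the bracket. Since $b(j,C)+b_{jk}=b(j,C+k)$, adding $\delta n\dot p$ gives $\dot q=-(an+w)q+\opU q$. \qed
\end{proof}

The system is affine in $v$, so $L$ is continuous in the weak$^*$ topology. Hence an optimal control exists, and its loss $L_*$ is also the infimum over schedules with finitely many windows.

Let $(C_r)_{r\ge0}$ be the {\em growth chain}, which adds $k$ to $C$ at rate $b(k,C)$. Its generator is $\opU-w$. Since $w\le\beta n$, its size is dominated by a Yule process of rate $\beta$. By the Feynman--Kac formula, the solution operator of $\dot f=\opL_tf$ from time $t$ to time $t'$ is
\begin{equation}
\label{eq:FK}
(\opP_{t,t'}f)(C)=\Ex_C\Big[f(C_{t'-t})\exp\Big(-\int_0^{t'-t}a(t'-r)\,|C_r|\,dr\Big)\Big].
\end{equation}

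We close with two remarks on the relation to \cite{DKN}. In their notation we have taken $\gamma=\beta$, as in their base scenario; a monopoly is the case $\delta=0$. They allow one control per degree class, which on the regular networks of their proof is a single control, as here.

\section{Structure of Optimal Control}
Our main result holds for every network. The condition $\kappa<1$ says that a discount at the last moment is profitable.

\begin{proposition}
\label{prop:all}
Let $\Lambda=(K+1)(2K\lambda+\beta/c')$, and suppose that $\kappa<1$ and $\epsilon>\Lambda$. For every network with degrees in $[1,K]$ and every $T>0$, the following hold.
\begin{enumerate}
\item For every optimal control $v$ there are $0\le\tau_1\le\tau_2<T$ such that $v=1$ outside $[\tau_1,\tau_2]$ and $v\le\Lambda/\epsilon<1$ on $[\tau_1,\tau_2]$.
\item Either an on--off--on schedule is optimal, or every schedule is strictly worse than some schedule with finitely many windows.
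\end{enumerate}
\end{proposition}

\noindent{\em Proof.} The definitions and Lemma~\ref{lem:identity} below apply to any control and any parameters. Define the co-states as the positive linear functionals
\[
\mu_t(f)=\av{\opP_{t,T}f}+\kappa\epsilon\int_t^Tv(t')\av{\opP_{t,t'}f}\,dt',\qquad
\nu_t(f)=\int_t^T\av{\opP_{t,t'}f}\,dt' .
\]
For an operator $\opB$ write $\{\opB\}=\mu_t(\opB p_t)+\nu_t(\opB q_t)$. Let $\opR=\opU e-e\opU$, so that
\[
(\opR f)(C)=\sum_{k\notin C}b(k,C)\big(e(C+k)-e(C)\big)f(C+k).
\]
Define the following functions of time:
\[
G=\{n\},\quad Y=\{\opU\},\quad R=\{\opR\},\quad s=\av{\opU p_t},\quad \psi=G-\kappa I .
\]
Here $s>0$ is the weighted density of links between potential buyers. By variation of constants, the derivative of $L$ in a direction $\Delta v$ is $-\epsilon\int_0^T\psi\,\Delta v\,dt$. An optimal control therefore satisfies
\begin{equation}
\label{eq:switch}
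v=1\ \text{ a.e.\ on }\{\psi>0\},\qquad v=0\ \text{ a.e.\ on }\{\psi<0\}.
\end{equation}

\begin{lemma}
\label{lem:identity}
The function $\psi$ has the Lipschitz derivative
\begin{equation}
\label{eq:psidot}
\dot\psi=\kappa\lambda I-\kappa s-X-Y,
\end{equation}
and almost everywhere
\begin{gather}
\label{eq:Y}
\dot Y=-(a+\beta)Y+R-\kappa\epsilon vs-\av{\opU q},\\
\label{eq:identity}
\ddot\psi+(a+\beta)\dot\psi=-\kappa\dot s-R .
\end{gather}
\end{lemma}
\begin{proof}
Since $e$ vanishes on singletons, Lemma~\ref{lem:master} gives
\[
\dot I=s-(a+\beta)I,\qquad \dot X=\av{\opU q}-(a+\beta)X .
\]
For a fixed operator $\opB$, the relation $\partial_t\opP_{t,t'}=-\opP_{t,t'}\opL_t$ gives
\[
\tfrac{d}{dt}\{\opB\}=\{\opB\opL_t-\opL_t\opB\}-\kappa\epsilon v\av{\opB p}-\av{\opB q}.
\]
We have $\opU n-n\opU=\opU$. Taking $\opB=n$ gives $\dot G=-Y-\kappa\epsilon vI-X$, and hence \eqref{eq:psidot}. Taking $\opB=\opU$ gives \eqref{eq:Y}. Now apply $\frac{d}{dt}+a+\beta$ to \eqref{eq:psidot}. The result is
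\[
\kappa\lambda s-\kappa\dot s-\kappa(a+\beta)s-\av{\opU q}-R+\kappa\epsilon vs+\av{\opU q},
\]
which equals $-\kappa\dot s-R$ because $a+\beta=\lambda+\epsilon v$. \qed
\end{proof}

We need some bounds on the terms of \eqref{eq:identity}. Let
\[
z=\frac1N\sum_{k,l}b_{kl}\sum_{j\ne k,l}b(j,\{k,l\})\,\Prob(k,l\in S_t,\ j\notin S_t).
\]
The equation for $p$ and the definition of $q$, applied to pairs, give
\begin{equation}
\label{eq:s}
-\dot s=2as+z,\qquad 0\le z\le2\beta s,\qquad \av{\opU q}\le2\delta s+z .
\end{equation}
The increment $e(C+k)-e(C)$ is the sum of $\beta/d_l+\beta/d_k$ over the neighbors $l\in C$ of $k$. There is at least one such neighbor when $b(k,C)>0$, so
\begin{equation}
\label{eq:R}
(2\beta/K)\,Y\le R\le(K+1)\beta\,Y .
\end{equation}

From now on let $v$ be optimal and assume the hypotheses of the proposition. Put $y=Y/s$ and $y^*=2+3\kappa K\lambda/\beta$. At the deadline, $y(T)=1$ and $\psi(T)=(1-\kappa)I(T)>0$. The next two lemmas bound $y$ independently of $T$ at the times that matter.

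\begin{lemma}
\label{lem:off}
If $t_0<t_1$, $\psi(t_0)=\psi(t_1)=0$ and $\psi<0$ on $(t_0,t_1)$, then $y(t_0)\le y^*$.
\end{lemma}
\begin{proof}
On this interval $v=0$ and $a+\beta=\lambda$. Also $\dot\psi(t_0)\le0\le\dot\psi(t_1)$. Let $h=\min\{t_1-t_0,1/(2\lambda)\}$. Integrating \eqref{eq:identity} and using $0\le-\dot s\le2\lambda s$, we get
\[
\int_{t_0}^{t_1}R\,dt\le\kappa\big(s(t_0)-s(t_1)\big)\le2\kappa\lambda h\,s(t_0).
\]
By \eqref{eq:Y} and \eqref{eq:s}, $\dot Y\ge-\lambda Y+\dot s$. Hence $Y\ge Y(t_0)/2-s(t_0)$ on $[t_0,t_0+h]$. With \eqref{eq:R} this gives $(2\beta/K)(y(t_0)/2-1)\le2\kappa\lambda$, and the claim follows. \qed
\end{proof}

\begin{lemma}
\label{lem:y}
If $\psi(t)\ge0$, then $y(t)\le y^*$.
\end{lemma}
\begin{proof}
Suppose $y(t)>y^*$. Since $y(T)=1$, there is a first time $t'>t$ with $y(t')=y^*$. If $\psi$ were negative somewhere in $(t,t')$, the corresponding component of $\{\psi<0\}$ would begin in $[t,t')$ and end before $T$. This contradicts Lemma~\ref{lem:off}, so $\psi\ge0$ on $[t,t']$.

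We claim that $\epsilon v>2\beta$ a.e.\ on $(t,t')$. Where $\psi>0$ this follows from \eqref{eq:switch} and $\epsilon>\Lambda$. At almost every point where $\psi=0$ we have $\dot\psi=\ddot\psi=0$. There \eqref{eq:identity}--\eqref{eq:R} and $y>y^*$ give
\[
6\kappa\lambda s<R=-\kappa\dot s\le2\kappa(\lambda+\epsilon v)s ,
\]
so $\epsilon v>2\lambda\ge2\beta$.

By \eqref{eq:Y} and \eqref{eq:s}, and since $y>2$ and $\kappa<1$, we now have a.e.\ on $(t,t')$
\[
\dot y\ge(a-\beta)y-\kappa\epsilon v-2\delta+(y-1)z/s\ge\epsilon v-2\beta>0 .
\]
This contradicts $y(t')<y(t)$. \qed
\end{proof}

Lemma~\ref{lem:y} and \eqref{eq:R} give $R\le2\kappa\Lambda s$ wherever $\psi\ge0$. By \eqref{eq:identity} and \eqref{eq:s},
\begin{equation}
\label{eq:main}
\ddot\psi+(a+\beta)\dot\psi\ge2\kappa s\,(a-\Lambda)\qquad\text{a.e.\ on }\{\psi\ge0\}.
\end{equation}
Consider a component of $\{\psi>0\}$ that does not contain $0$. At its left endpoint $\psi=0$ and $\dot\psi\ge0$. Inside it $a\ge\epsilon>\Lambda$, so \eqref{eq:main} gives $\dot\psi>0$, and the component must contain $T$. Hence $\{\psi>0\}$ is $[0,\tau_1)\cup(\tau_2,T]$ up to endpoints, with $\tau_2<T$. On $\{\psi=0\}$, inequality \eqref{eq:main} gives $\epsilon v\le a\le\Lambda$ a.e., and on $\{\psi<0\}$ we have $v=0$. This proves the first part.

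By the first part, an optimal schedule is on--off--on. If there is none, every schedule has loss greater than $L_*$, which is the infimum over schedules with finitely many windows. \QED

\medskip
When $v$ is not identically zero on $[\tau_1,\tau_2]$, we call this phase a {\em drip}. Its cause is overlap. Two neighbors who take the discount together are both paid for, although one might have persuaded the other. Spreading the offers out lets word of mouth remove some agents before they are paid. In \eqref{eq:identity} this appears as the term $-\kappa\dot s$, which grows with the intensity of the program and rules out a strong burst in mid-campaign.

\section{Impact of Network Structure}
We now show that the need for a drip depends on the geometry of the network.

\subsection{Random Regular Networks}
The next result concerns the ensemble used in the proof in \cite{DKN}. It asserts exact optimality on finite networks, with no condition on $\epsilon$ or $\kappa$.

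\begin{proposition}
\label{prop:tree}
Fix $d\ge3$, a horizon $T$, and parameters with $\alpha+\delta>0$. There is an $r_0$ with the following property. Suppose the network is $d$-regular and, for all but a fraction $1/r_0$ of the agents, the ball of radius $r_0$ induces a tree. Then every optimal control is on--off--on. In particular, this conclusion holds for a uniformly random $d$-regular network with probability tending to $1$ as $N\to\infty$.
\end{proposition}

\noindent{\em Proof.} We first work on the infinite $d$-regular tree, with an arbitrary control. There $\av{f}$ is the value of $f$ at the root, and $p_t=\opP_{0,t}1$ and $q_t=\delta\opP_{0,t}n$ are defined by \eqref{eq:FK} on finite connected sets. All set functions below grow polynomially in $n$, and the Yule process has all moments. So the calculation in Lemma~\ref{lem:identity} remains valid, and solutions of $\dot f=\opL_tf$ with polynomial growth are unique.

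Put $\eta=1-2/d$. On connected sets, $w=\beta(1+\eta(n-1))$ and $e=(1-\eta)\beta(n-1)$. Substitution shows that
\[
p=I\sigma^{n-1},\qquad q=\big(\xi+(n-1)\zeta\big)p ,
\]
where, with $\rho=1-\sigma$,
\begin{equation}
\label{eq:treeode}
\dot I=-(a+\beta\rho)I,\qquad\dot\sigma=-(a+\eta\beta\rho)\sigma,\qquad I(0)=\sigma(0)=1,
\end{equation}
and $\dot\xi=\beta\sigma\zeta$, $\dot\zeta=\eta\beta\sigma\zeta$, $\xi(0)=\zeta(0)=\delta$. In particular $0\le\zeta\le\xi$, and
\begin{equation}
\label{eq:treefacts}
X=\xi I,\quad s=\beta\sigma I,\quad-\dot s=\big(2a+(1+\eta)\beta\rho\big)s,\quad R=(1-\eta)\beta Y .
\end{equation}

\begin{lemma}
\label{lem:Z}
On the tree, for every control, $Z=\dot\psi+\beta\rho\psi$ satisfies a.e.
\begin{equation}
\label{eq:Z}
\dot Z+(a+\eta\beta\sigma)Z-a\beta\psi\ \ge\ \kappa a_0s+(3\eta-1)\beta^2\rho\sigma G .
\end{equation}
\end{lemma}
\begin{proof}
We have $\opU p=\sigma wp$ and $\opU q=\sigma w(q+\zeta p)$. Since $w\le\beta n$,
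\[
Y\le\beta\sigma G+\sigma\zeta\,\nu_t(wp_t).
\]
Also $\rho wp_t=(w-\opU)p_t\ge0$. Dropping the exponential in \eqref{eq:FK} and applying Dynkin's formula to the fixed function $p_t$, we get
\[
\rho\,\nu_t(wp_t)\le\int_0^{T-t}\Ex\big[((w-\opU)p_t)(C_r)\big]dr=I(t)-\Ex\,p_t(C_{T-t})\le I(t).
\]
Hence $\rho Y\le\sigma(\beta\rho G+X)$. On the other hand, \eqref{eq:psidot} gives $Y=\kappa a_0I+\beta\rho G-X-Z$. Multiply this by $\sigma$ and add it to the previous inequality. The terms in $X$ cancel, leaving
\begin{equation}
\label{eq:Ybound}
Y\le\sigma\,(2\beta\rho G+\kappa a_0I-Z).
\end{equation}
Next differentiate $Z$, using \eqref{eq:identity}, \eqref{eq:treeode}, \eqref{eq:treefacts} and $G=\psi+\kappa I$:
\[
\dot Z=-(a+\beta\sigma)Z+a\beta\psi+2\kappa as+(1+\eta)\beta^2\rho\sigma G-(1-\eta)\beta Y .
\]
Inserting \eqref{eq:Ybound} and using $2a-(1-\eta)a_0\ge a_0$ gives \eqref{eq:Z}. \qed
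\end{proof}

The condition $d\ge3$ is exactly $3\eta-1\ge0$. So the right side of \eqref{eq:Z} is at least $\kappa a_0\beta\exp(-2(\lambda+\epsilon)T)>0$, for every control.

Now take a finite $d$-regular network. Define $Z$ from its own $\psi$ and from the tree's $\rho$ under the same control. By Lemma~\ref{lem:identity}, the left side of \eqref{eq:Z} is a linear combination of $I,X,s,\dot s,G,Y,R$ with bounded coefficients. Each of these is a sum or integral, of bounded total weight, of terms
\[
\av{\opP_{t,t'}\opB\opP_{0,t}f},\qquad f\in\{1,n\},\quad\opB\in\{1,n,\opU,\opR,\opU\opL_t\}.
\]
By \eqref{eq:FK}, such a term is an average over histories of the growth chain started at a uniform root. A history lasts at most $T$, has at most two extra steps inserted by $\opB$, and carries a weight bounded by a fixed polynomial in its final size. By the Yule bound, histories of final size above $r_0$ contribute $o(1)$ as $r_0\to\infty$. The exceptional roots contribute $O(1/r_0)$. All other histories contribute as they do on the tree. These estimates are uniform in the control and in time. Hence for large $r_0$ the left side of \eqref{eq:Z} is positive on the finite network too, and
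\[
\dot Z+(a+\eta\beta\sigma)Z>0\qquad\text{a.e.\ on }\{\psi\ge0\}.
\]

Since $Z=\dot Z=0$ a.e.\ on $\{\psi=0\}$, that set is null. On a component of $\{\psi>0\}$ that does not contain $0$, the function $Z$ starts from a nonnegative value and is therefore positive. Then $\psi\exp(\beta\int_0^t\rho)$ increases, so the component contains $T$. By \eqref{eq:switch}, every optimal control is on--off--on.

Finally, the number of cycles of any fixed length in a random $d$-regular graph is bounded in probability \cite{Bol}. So the hypothesis holds with probability tending to $1$. \QED

\subsection{Networks of Polynomial Growth}
Let $n_l(r)$ be the number of agents within distance $r$ of $l$. Let $L_m$ be the infimum of the loss over schedules with at most $m$ windows. Define the iterated logarithms $\ell_0=T$ and $\ell_{m+1}=\max\{1,\log\ell_m\}$, and let $\log^*T$ be the least $m$ with $\ell_m=1$.

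\begin{proposition}
\label{prop:lattice}
Fix $K,\beta,\epsilon,c'$, a dimension $D\ge1$, and $c_1,c_2>0$. Suppose that $T$ is sufficiently large, that $\alpha+\delta\le T^{-2D-1}$, and that
\[
c_1r^D\le n_l(r)\le c_2r^D\qquad\text{for all agents }l\text{ and all }1\le r\le8\beta T .
\]
Then, with implied constants depending only on the fixed quantities,
\[
L_*\asymp T^{-D},\qquad L_m\asymp T^{-D}\ell_m\quad\text{for all }m\ge1,
\]
and the best on--off--on schedule has loss $\asymp T^{-D}\log T$.
\end{proposition}

\noindent{\em Proof.} The constants $c_3,c_4,\dots$ are positive and depend only on the fixed quantities. Note that $\kappa\asymp1$ and $\lambda\asymp1$. The {\em mass} of a window is $\epsilon$ times its length.

\begin{lemma}
\label{lem:growth}
There are $c_3,c_4$ such that, with $M=c_4T^D$, every control satisfies
\[
I(t)\ge\exp\Big(-1-M\epsilon\int_0^tv\Big),\qquad\int_0^TX\,dt\le c_4T^{-D}.
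\]
If a window of mass $A$ ends by time $t-h$, where $h\ge\sqrt T$, then
\[
I(t)\le\exp(-c_3Ah^D)+T^{-D-1}.
\]
\end{lemma}
\begin{proof}
Give each directed edge $l\to k$ an independent exponential length of rate $b_{kl}$. The growth chain started at a root is the growing ball for these lengths. The rates out of each agent sum to $\beta$, so the expected number of self-avoiding $j$-step paths from the root with length at most $T$ is at most $(\beta T)^j/j!$. The sum of these bounds over $j>8\beta T$ is less than $1$. Hence $\Ex|C_T|\le c_2(8\beta T)^D+1\le M$. The first claim follows from \eqref{eq:FK}, Jensen's inequality and $a_0TM\le1$. The second follows from $X\le\delta M$.

Let $r=\beta h/(4K)$. All rates are at least $\beta/K$. By Markov's inequality for the exponential moment of order $\beta/(2K)$, a path with at most $r$ steps is longer than $h$ with probability at most $2^r\exp(-2r)\le\exp(-r)$. So $|C_h|\ge c_1r^D$, except with probability at most $c_2r^D\exp(-r)\le T^{-D-1}$. The window contributes at least $A|C_h|$ to the integral in \eqref{eq:FK}, which gives the last claim. \qed
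\end{proof}

\noindent{\em Upper bounds.} Let $\bar x_1=D\log T$ and $\bar x_{i+1}=2\log\bar x_i$. Let $J$ be the first index for which $J=m$ or $\bar x_J\le200$. By induction $\bar x_i\le(D+10)\ell_i$ for $i\le J$, so $10\le\bar x_J=O(\ell_m)$. Reverse the sequence by setting $x_j=\bar x_{J+1-j}$ for $1\le j\le J$, and put $x_0=0$. Then $x_j=\exp(x_{j-1}/2)$ for $j\ge2$, and $2^J\le x_J=D\log T$.

Let $t_j=(1-2^{1-j})T$ and $h_j=2^{-j-1}T$. For $j\le J$ we have $h_j\ge\sqrt T$. Open window $j$ at time $t_j$, with mass $A_j=x_j/(c_3h_j^D)$. For large $T$ its length is at most $h_j$, so it ends by $t_{j+1}-h_j$. Lemma~\ref{lem:growth} gives
\[
I(t_{j+1})\le\exp(-x_j)+T^{-D-1}.
\]
In particular $I(T)\le2T^{-D}$. Window $j$ costs at most $\kappa A_jI(t_j)$, and $\sum_jA_j\le\epsilon T$. Therefore
\[
T^DL_m=O\Big(1+\sum_{j=1}^J2^{jD}x_j\exp(-x_{j-1})\Big)
=O\Big(x_1+\sum_{j=2}^J\frac{2^{jD}}{x_j}\Big)=O(\ell_m).
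\]
The last sum is bounded because $x_j$ grows as a tower from $x_1\ge10$. Taking $m$ large gives $L_*=O(T^{-D})$. For $m=1$ the schedule is on--off--on.

\medskip\noindent{\em Lower bounds.} As long as $\epsilon\int_0^tv\le1/M$, we have $I(t)\ge\exp(-2)$. So either $I(T)\ge\exp(-2)$, or the seller spends at least $\kappa\exp(-2)/M$. Hence $L_*=\Omega(T^{-D})$.

Take a schedule whose successive windows have masses $A_1,\dots,A_m$, and write its loss as $xT^{-D}$. We may assume $x\le\log T$. Put $H_i=1+M(A_1+\dots+A_i)$, with $H_0=1$. When window $i$ opens, $I\ge\exp(-H_{i-1})$. Since $\dot I\ge-(\lambda+\epsilon)I$, the cost of that window shows that
\begin{equation}
\label{eq:windowcost}
xT^{-D}\ge c_5\exp(-H_{i-1})\min\{A_i,1\}.
\end{equation}
Also $xT^{-D}\ge I(T)\ge\exp(-H_m)$, so $H_m>\frac12\log T$. Let $j$ be the first index with $H_j>\frac12\log T$. For $1\le i\le j$ and large $T$, inequality \eqref{eq:windowcost} forces $A_i<1$, and therefore
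\[
H_i\le H_{i-1}+c_6\,x\exp(H_{i-1}).
\]
Let $W=1+3c_6x$ and $W_i=\max\{H_i,W\}$. Then $W_1=W$, and for $2\le i\le j$,
\[
4W_i\le4W_{i-1}\big(1+\exp W_{i-1}\big)\le4\exp(2W_{i-1})\le\exp(4W_{i-1}).
\]
Since $4W_j\ge\ell_1$, taking logarithms repeatedly gives $4W\ge\ell_j\ge\ell_m$. Together with $x=\Omega(1)$, this proves $x=\Omega(\ell_m)$.

Finally, consider an on--off--on schedule, with its possibly empty initial window counted as window $1$. If the final window has length at least $1$, it costs $\Omega(\exp(-H_1))$. If it is shorter, then $I(T)=\Omega(\exp(-H_1))$. In both cases $H_1>\frac12\log T$ for large $T$. So $j=1$ above, and $x=\Omega(\log T)$. \QED

\medskip
In this regime the profit per agent tends to $1$ even with a single window. The unbounded factor applies to the loss, that is, to incentive spending plus missed sales. Combining the three propositions separates networks that the mean-field model treats as identical.

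\begin{corollary}
Fix an integer $D\ge1$, $\beta>0$, $0<c'<1$ and $\epsilon>(2D+1)(4D+1/c')\beta$. Let $T$ be sufficiently large and let $0<\alpha+\delta\le T^{-2D-1}$.
\begin{enumerate}
\item On every $D$-dimensional discrete torus of side greater than $16\beta T$, no schedule is optimal, and every optimal control has a drip.
\item If $D\ge2$, then on a random $2D$-regular network every optimal control is on--off--on, with probability tending to $1$ as $N\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
For large $T$, the hypotheses of Proposition~\ref{prop:all} hold with $K=2D$. On the torus, Proposition~\ref{prop:lattice} shows that no on--off--on schedule is optimal. This gives the first part. The second part is Proposition~\ref{prop:tree}. \qed
\end{proof}

The two networks have the same degree distribution and the same degree correlations. For $D=1$ the torus is a cycle of arbitrarily large girth, so the condition $d\ge3$ in Proposition~\ref{prop:tree} is sharp.

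\section{Interplay with Referral Rewards}
We now add the second program of \cite{DKN}, for a monopolist ($\delta=0$). A control $u(t)\in[0,1]$ raises the social influence rate to $\tilde\beta=\beta+\epsilon_ru$, where $\epsilon_r>0$. While this program is on, each referred sale costs $c>0$. The pay-out per additional referred sale is $\kappa_r=c(\beta+\epsilon_r)/\epsilon_r>c$. Write $g=\kappa\epsilon v$ and $g_r=\kappa_r\epsilon_ru$.

On the $d$-regular tree, \eqref{eq:treeode} holds with $\tilde\beta$ in place of $\beta$, and the loss is
\begin{equation}
\label{eq:mixloss}
I(T)+\int_0^TI\,(g+g_r\rho)\,dt .
\end{equation}
The truncation argument in the proof of Proposition~\ref{prop:tree} also applies with bounded time-dependent growth rates. It shows that the loss on a random $d$-regular network converges in probability to \eqref{eq:mixloss}, uniformly in $(u,v)$. A minimizer of \eqref{eq:mixloss} exists, as in Section~\ref{sec:model}, and is therefore within $o(1)$ of optimal on these networks.

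\begin{proposition}
\label{prop:mix}
Let $d\ge3$, $\delta=0$ and $\alpha>0$. Suppose that (i) $\kappa_r\ge\kappa$, or (ii) $\kappa_r\le(1-2/d)\kappa$. Then in every minimizer of \eqref{eq:mixloss}, both $u$ and $v$ are on--off--on. Moreover, $u\le v$ in case (i), and $v\le u$ in case (ii).
\end{proposition}

\noindent{\em Proof.} Use the states $x_1=\int_0^ta$ and $x_2=\int_0^t\tilde\beta\rho$, so that $I=\exp(-x_1-x_2)$ and $\sigma=\exp(-x_1-\eta x_2)$. The Hamiltonian for maximizing profit is $P_1a+P_2\tilde\beta\rho-I(g+g_r\rho)$. Put $F=P_1/I$ and $F_r=P_2/I$. By the maximum principle, $v=1$ where $F>\kappa$ and $v=0$ where $F<\kappa$. Since $\rho>0$ for $t>0$, the same rule links $u$ to $F_r$ and $\kappa_r$. Let
\[
h=\tilde\beta F_r-g_r=\beta F_r+\epsilon_r(F_r-\kappa_r)^+ .
\]
The co-states satisfy $P_1(T)=P_2(T)=I(T)$ and
\[
\dot P_1=-I(\sigma h+g+g_r\rho),\qquad\dot P_2=-I(\eta\sigma h+g+g_r\rho).
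\]
Integrating backward shows first that $P_2$ and $h$ are positive, and then that $P_1-P_2$ and $P_2-\eta P_1$ are positive on $[0,T)$. Thus
\begin{equation}
\label{eq:sandwich}
\eta F<F_r<F\qquad\text{on }[0,T).
\end{equation}
This gives $u\le v$ in case (i) and $v\le u$ in case (ii).

\medskip\noindent{\em The referral program.} We have
\begin{equation}
\label{eq:Fr}
\dot F_r=aF_r-g+(\rho-\eta\sigma)h .
\end{equation}
Near a time $t<T$ with $F_r=\kappa_r$, \eqref{eq:sandwich} shows that $v=1$ in case (i) and $v=0$ in case (ii). At all such times, therefore, $F_r$ is differentiable, and $\dot F_r$ is one fixed constant plus $(\rho-\eta\sigma)\beta\kappa_r$. This is strictly increasing in $t$. So $\{F_r=\kappa_r\}$ is null, and no component of $\{F_r>\kappa_r\}$ has both endpoints in $(0,T)$. Hence $u$ is on--off--on.

\medskip\noindent{\em The direct program.} The control $u$ is constant near each time $t<T$ with $F=\kappa$, and on each component of $\{F>\kappa\}$ with both endpoints in $(0,T)$. In case (ii) it equals $1$ there, by \eqref{eq:sandwich}. In case (i) it equals $0$, by \eqref{eq:sandwich} and the structure of $u$ just proved. On such an interval put $\tilde c=cu$. Then $g_r=\tilde c\tilde\beta$ and $\tilde c<\eta\kappa$, and
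\[
\dot F=a(F-\kappa)+\omega,\qquad
\omega=\kappa\alpha+\tilde\beta\rho(F-\tilde c)-\tilde\beta\sigma(F_r-\tilde c).
\]
Where $\omega=0$ and $F\ge\kappa$, we have $\dot F\ge0$, and \eqref{eq:Fr} gives
\begin{align*}
\frac{\dot\omega}{\tilde\beta\sigma}
&\ge(a+\eta\tilde\beta\rho)(F+F_r-2\tilde c)-aF_r+g-(\rho-\eta\sigma)\tilde\beta(F_r-\tilde c)\\
&=a(F-2\tilde c)+g+\eta\kappa\alpha+\tilde\beta\rho\big[2\eta(F-\tilde c)-(1-\eta)(F_r-\tilde c)\big]\\
&\ge\alpha\big((1+\eta)\kappa-2\tilde c\big)+2\epsilon v(\kappa-\tilde c)>0 .
\end{align*}
The equality uses $\omega=0$. The bracket is nonnegative because $\eta\ge1/3$, $F>\tilde c$ and $F_r<F$.

Since $\omega=\dot\omega=0$ a.e.\ on $\{F=\kappa\}$, that set is null. Suppose a component of $\{F>\kappa\}$ has both endpoints in $(0,T)$. Both controls are constant on it, so $\omega$ is smooth there. At the left endpoint $\omega=\dot F\ge0$, and $\omega$ has a positive derivative at each zero. Hence $\omega>0$ and $\dot F>0$ inside the component, so $F$ cannot return to $\kappa$. This contradiction shows that $v$ is on--off--on. \QED

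\medskip
In case (i) a campaign can open with discounts alone, but never with referrals alone; this is the {\em influence-and-exploit} order. In case (ii) the roles are reversed, which is the {\em exploit-and-influence} order of \cite{DKN}. The two thresholds differ because a referred customer already has a neighbor who owns the product, and so is worth less than a customer won directly.

\section{Conclusion}
We have studied incentive timing for the stochastic purchase process on a fixed network, with a common open-loop control and a competitor who is absent or has equally strong word of mouth. For a sufficiently strong discount with $\kappa<1$, the optimal control is a burst, a possibly empty drip, and a burst on every network. With positive external influence, the two-window rule of Dayama, Karnik and Narahari is exactly right for discounts on large random regular networks of degree at least three. On lattices with a long horizon and very weak external influence, any fixed number of windows increases the loss by an unbounded factor.

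Three questions remain open: $(i)$ how far the threshold $\Lambda$, which is quadratic in $K$ and which we have not optimized, can be lowered; $(ii)$ what happens when the competitor has a different social influence rate, or when degree classes are controlled separately; and $(iii)$ how the two programs interact when $1-2/d<\kappa_r/\kappa<1$.

\end{document}
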